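\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Mhat}{\widehat{\mathcal{M}}}
\newcommand{\Mtil}{\widetilde{\mathcal{M}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\unif}{\mathrm{unif}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the PAC Bound for\\ Low-rank MDPs with Continuous Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

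\begin{document}
\maketitle

\begin{abstract}
\citet{bennett2024} showed that the FLAMBE algorithm learns a low-rank Markov decision process with actions in $[0,1]^m$ from polynomially many trajectories when the model errors are $\alpha$-smooth in the action. They require either policies of bounded density, or H\"older continuous rewards and transitions. Their proof carries a fractional Gagliardo--Nirenberg inequality through the original analysis of FLAMBE and then smooths the policy. We give a short, self-contained proof of a stronger statement. With the algorithm unchanged, and with neither of the two side conditions, the final model predicts the trajectory distribution of every policy to within $\epsilon$ in total variation. For horizon $H$, rank $d$ and $\tau=m/\alpha$, the factor $H^{22+16\tau}d^{7+4\tau}\epsilon^{-10-8\tau}$ in the sample complexity falls to $H^{10+9\tau/2}d^{3+3\tau/2}\epsilon^{-4-2\tau}$. The proof maximizes the error over actions at the outset, and then uses one elementary coverage lemma twice.
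\end{abstract}

\section{INTRODUCTION}

Reinforcement learning with a large state space is statistically feasible only when the environment has some structure. In a low-rank Markov decision process (MDP), the transition density is an inner product of two unknown $d$-dimensional embeddings \citep{jiang2017}. The FLAMBE algorithm of \citet{agarwal2020} learns such an MDP without rewards, by alternating maximum likelihood estimation (MLE) with exploratory planning in the fitted model. Its original guarantee is polynomial in the number of actions.

\citet{bennett2024} extended this guarantee to continuous actions, assuming that the error of each candidate model is smooth in the action. Their main result has two parts: a probably approximately correct (PAC) bound for policies of density at most $K$, and a larger bound for all policies when the rewards and transitions are also H\"older continuous.

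We prove both parts by a direct argument. We follow a single quantity, the largest error that a fitted model makes at a given state, over all actions. This is a bounded function of the state, and FLAMBE's planner already controls the expectation of every such function under every policy. As a result we need no known sets, absorbing MDPs, escape probabilities, importance sampling, smoothed policies or Sobolev spaces. What remains is four lemmas, each proved here in a few lines, and a four-step argument that combines them. The conclusion has fewer hypotheses and smaller exponents than the original.

\subsection{Related Work}

\textbf{Analyses of FLAMBE} The closest works are \citet{agarwal2020} and \citet{bennett2024}, and the latter contains the only earlier proof of the continuous-action result that we know. From the former we keep the overall plan: a potential in the true features identifies a good round, and pooling the data passes its benefit to the final model. From the latter we take the idea of controlling a smooth error by its average over actions.

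\textbf{Other algorithms for low-rank MDPs} Our coverage inequality is the familiar step of moving back one transition and applying Cauchy--Schwarz. It appears in \citet{agarwal2020}, and \citet{uehara2021} use it in both the fitted and the true model, as we do. \citet{amortila2024} explore with policy covers computed in an estimated model, and use a change-of-measure inequality of a similar form. With finitely many actions, algorithms based on exploration bonuses attain the better rate $\epsilon^{-2}$ \citep{uehara2021,cheng2023,huang2026a,huang2026b}; the last of these also measures uncertainty through bounded functions of the next state. \citet{bennett2024} additionally extend the algorithm of \citet{cheng2023} to continuous actions and all policies, assuming errors and features that are smooth of order greater than $m$. These results do not bound the error of FLAMBE.

\textbf{Standard tools} We claim no novelty for the four lemmas. Lemma~\ref{lem:smooth} is a case of the Gagliardo--Nirenberg inequality, proved by the classical method of local polynomial approximation. Lemma~\ref{lem:sim} is a form of the simulation lemma \citep{kearns2002}. Lemma~\ref{lem:cover}(b) is the elliptical potential count (\citealp[Exercise~19.3]{lattimore2020}; \citealp{gales2022}). Lemma~\ref{lem:mle} is the usual Hellinger bound for the MLE \citep{zhang2006,agarwal2020,liu2022}. Our contribution is the argument showing that these tools suffice, and the stronger guarantee that it gives.

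\subsection{Overview of Paper}

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:limits} explains what makes the existing proof long. Section~\ref{sec:tools} states our tools. Section~\ref{sec:flambe} states the guarantee for FLAMBE and recovers both bounds of \citet{bennett2024}. Appendix~\ref{app:proofs} contains complete proofs, which invoke no result from the works above.

\subsection{Notation}

Let $[H]=\{0,\dots,H-1\}$. For densities $p,q$, put
\[
\TV(p,q)=\tfrac12\int|p-q|,\qquad \Hcal^2(p,q)=\int(\sqrt p-\sqrt q)^2=2-2\int\sqrt{pq},
\]
so that $\TV\le\Hcal$. All functions are measurable and all logarithms are natural. The notation $\tilde O$ hides constants depending on $m$ and $\alpha$, and factors polylogarithmic in $d$, $H$ and $1/\epsilon$.

\section{LOW-RANK MDP SETTING}
\label{sec:setting}

The environment $\Mcal$ has a state space $\Scal$ with base measure $\mu$, action space $\Acal=[0,1]^m$, and transition densities $T_h(\cdot\mid s,a)$ for $h\in[H]$. Fitted models share its initial state distribution. A policy is a sequence of kernels from $\Scal$ to $\Acal$, possibly deterministic, or a finite mixture of such sequences drawn once per episode. We write $\PP^\pi_\Mcal$ and $\EE^\pi_\Mcal$ for the law of the trajectory $(s_0,a_0,\dots,s_H)$ under $\pi$ and for the corresponding expectation.

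\begin{definition}[Low-rank model]
\label{def:lowrank}
A pair $\phi:\Scal\times\Acal\to\RR^d$, $\psi:\Scal\to\RR^d$ is a \emph{rank-$d$ transition} if $\phi(s,a)^\top\psi(\cdot)$ is a probability density for all $(s,a)$, and
\[
\|\phi(s,a)\|_2\le1,\qquad \Big\|\int\psi g\,d\mu\Big\|_2\le\sqrt d\quad\text{for all }g:\Scal\to[0,1].
\]
A model has rank $d$ if each of its transitions is given by such a pair.
\end{definition}

The learner has finite classes $\Phi$ and $\Psi$, and we call the pairs in $\Phi\times\Psi$ \emph{candidates}. As in the earlier analyses, candidates are rank-$d$ transitions; \citet{uehara2021} spell out this convention.

\begin{assum}[Realizability]
\label{assum:real}
Each $T_h$ is given by a candidate.
\end{assum}

For rewards $R_h:\Scal\times\Acal\to[0,1]$, let $V(\pi;R,\Mcal)=\EE^\pi_\Mcal\sum_hR_h(s_h,a_h)$. The reward $R$ is \emph{sparse} if its value is at most $1$ under every policy and every model, of any rank. Taking a model and a policy that follow a prescribed trajectory shows that the total reward of each trajectory then lies in $[0,1]$.\footnote{If only models with $\mu$-densities are admitted, fix an unmixed $\pi$ and replace $R_h$ by $r_h(s)=\EE_{a\sim\pi_h(s)}R_h(s,a)$, which preserves the values of $\pi$. Drawing each $s_h$ from a set where $r_h$ is near its essential supremum shows that $\sum_hr_h(s_h)\le1$ almost surely in every such model. This is all we use.}

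\section{LIMITATIONS OF THE EXISTING ANALYSIS}
\label{sec:limits}

The analysis of \citet{agarwal2020} declares a state-action pair ``known'' when its true feature vector is well covered by the data. It sends the other pairs to an absorbing state, and bounds the probability that a policy escapes the known set. \citet{bennett2024} revisit seven lemmas and corollaries of that analysis. Where the function being averaged is a smooth error, they replace importance sampling by an interpolation theorem of \citet{brezis2019}.

The indicator of the known set is not smooth in the action, so one use of importance sampling survives. This introduces the density bound $K$. Removing $K$ then takes a second argument, which approximates each policy by a smoothed one and needs H\"older continuous rewards and transitions.

The known sets belong to the analysis, and the algorithm never uses them. By working with the error itself, we never meet a discontinuous function of the action, and the second argument becomes unnecessary.

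\section{ERROR BOUNDS THROUGH FUNCTIONS OF THE STATE}
\label{sec:tools}

\subsection{Using Smoothness to Remove the Action}

\begin{definition}[Smoothness]
\label{def:smooth}
Let $\alpha>0$, and let $k$ be the largest integer strictly below $\alpha$. We write $\|f\|_{C^\alpha}\le L$ if $f:\Acal\to\RR$ and its partial derivatives up to order $k$ exist and are bounded by $L$ in absolute value, and those of order $k$ are $(\alpha-k)$-H\"older with constant $L$. Throughout, $\tau=m/\alpha$.
\end{definition}

\begin{lemma}[Maximum of a smooth function]
\label{lem:smooth}
For $q\ge1$ there is a constant $C_q\ge1$, depending only on $m,\alpha,q$, such that $\|f\|_{C^\alpha}\le L$ implies
\[
\max_{a\in\Acal}|f(a)|^{q+\tau}\le C_qL^\tau\int_\Acal|f(a)|^q\,da .
\]
\end{lemma}

We use $q=2$, to match the squared error that the MLE controls. The case $q=1$, applied at each state and followed by Jensen's inequality, gives the uniform bound in Section~4.1 of \citet{bennett2024}.

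An error bound that depends only on the state is enough to compare two models.

\begin{lemma}[Simulation]
\label{lem:sim}
Let $\Mcal'$ and $\Mcal''$ have the same initial distribution. Suppose that their transitions satisfy $\TV(T'_h(\cdot\mid s,a),T''_h(\cdot\mid s,a))\le g_h(s)$ for all $h,s,a$. Then, for every $\pi$,
\[
\TV(\PP^\pi_{\Mcal'},\PP^\pi_{\Mcal''})\le\sum_{h\in[H]}\EE^\pi_{\Mcal'}\,g_h(s_h).
\]
\end{lemma}

\subsection{Using Low Rank to Change the Policy}

Fix a rank-$d$ model, a step $1\le h<H$, and $\lambda\in(0,1]$. Let $\EE^\pi$ denote expectation in this model, and let $x=\phi_{h-1}(s_{h-1},a_{h-1})$ be its feature vector at the preceding step. Define the \emph{leverage} of $\pi$ relative to $\pi_1,\dots,\pi_k$ by
\[
u(\pi\mid\pi_1,\dots,\pi_k)=\EE^\pi\big[x^\top\Sigma_k^{-1}x\big],\qquad \Sigma_k=\lambda I+\sum_{i=1}^k\EE^{\pi_i}[xx^\top].
\]
The list may be empty.

\begin{lemma}[Coverage]
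\label{lem:cover}
\textup{(a)} For all policies $\pi,\pi_1,\dots,\pi_k$ and all $g:\Scal\to[0,1]$,
\[
\big(\EE^\pi g(s_h)\big)^2\le u(\pi\mid\pi_1,\dots,\pi_k)\Big(\lambda d+\sum_{i=1}^k\EE^{\pi_i}\big[g(s_h)^2\big]\Big).
\]
\textup{(b)} Let $b\in(0,1]$. In any sequence of policies, at most $\frac{4d}{b}\log\frac{3}{b\lambda}$ indices $t$ satisfy $u(\pi_t\mid\pi_1,\dots,\pi_{t-1})>b$.
\end{lemma}

\section{APPLICATION: FLAMBE}
\label{sec:flambe}

\subsection{FLAMBE Algorithm}

We analyze the algorithm exactly as \citet{bennett2024} state it. Its parameters are $\beta$, $n$ and the number of rounds $J$. Let $\rho_0$ choose all actions uniformly. Round $j=1,\dots,J$ has three stages.
\begin{enumerate}
\item \emph{Fit.} For each $h\in[H]$, collect $n$ triples $(s_h,a_h,s_{h+1})$ from fresh episodes, reaching $s_h$ with $\rho_{j-1}$ and drawing $a_h$ uniformly. Let $\hat T^j_h$ be a candidate that maximizes the likelihood of all step-$h$ triples collected so far. These transitions form the model $\Mhat^j$.
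\item \emph{Plan.} For each $1\le h<H$, run the elliptical planner. Its objective is the leverage in $\Mhat^j$ at step $h$, with $\lambda=1$. For $t=1,2,\dots$, it picks $\pi_t$ to maximize $u(\,\cdot\mid\pi_1,\dots,\pi_{t-1})$ to within $\beta/2$. Once the value attained is at most $\beta/2$, it stops and returns the uniform mixture $\rho^{\mathrm{pre}}_h$ of $\pi_1,\dots,\pi_{t-1}$.
\item \emph{Mix.} The policy $\rho_j$ draws $h\in[H]$ uniformly, follows $\rho_h^{\mathrm{pre}}$ for the first $h$ actions, and then acts uniformly. No plan is needed for $h=0$.
\end{enumerate}
The output is the last model, $\Mhat=\Mhat^J$, and the algorithm uses $nJH$ trajectories.

The following lemma is our only statistical ingredient. Here and below, $\EE^\pi_\Mcal$ averages over a fresh trajectory, with the fitted models and policies held fixed.

\begin{lemma}[Maximum likelihood]
\label{lem:mle}
Let Assumption~\ref{assum:real} hold, and put $\iota=\log(JH|\Phi||\Psi|/\delta)$. With probability at least $1-\delta$, for all $1\le j\le J$ and $h\in[H]$,
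\[
\sum_{i=0}^{j-1}\EE^{\rho_i}_\Mcal\int_\Acal\Hcal^2\big(\hat T^j_h(\cdot\mid s_h,a),T_h(\cdot\mid s_h,a)\big)\,da\le\frac{2\iota}{n}.
\]
\end{lemma}

\subsection{Smoothness Assumption}

We use the assumption on transition errors of \citet{bennett2024}, writing $\alpha$ and $L$ for their $\alpha_E$ and $L_E$.

\begin{assum}[Smooth errors]
\label{assum:smooth}
There is a $[0,1]$-valued function $\Ecal$ of two state distributions, with $\TV\le\Ecal\le\Hcal$, such that for every candidate $T'$, step $h$ and state $s$,
\[
\big\|a\mapsto\Ecal\big(T'(\cdot\mid s,a),T_h(\cdot\mid s,a)\big)\big\|_{C^\alpha}\le L .
\]
\end{assum}

Their Hellinger distance is ours divided by $\sqrt2$, so their assumption implies this one. Note that all these errors are at most $B:=\min\{1,L\}$.

\subsection{Bound for All Policies}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{assum:real} and~\ref{assum:smooth} hold, and let $\epsilon,\delta\in(0,1)$. For suitable $\beta$, $n$ and $J$, with probability at least $1-\delta$, the output of FLAMBE satisfies
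\[
\TV\big(\PP^\pi_\Mcal,\PP^\pi_{\Mhat}\big)\le\epsilon\qquad\text{for every policy }\pi .
\]
The number of rounds is $\tilde O(dH)$, and the number of trajectories is
\begin{equation}
\label{eq:ours}
\tilde O\Big(H^{10+9\tau/2}\,d^{3+3\tau/2}\,\epsilon^{-4-2\tau}\,L^\tau B^{2+\tau}\log\frac{|\Phi||\Psi|}{\delta}\Big).
\end{equation}
\end{theorem}

The parameters are given in Appendix~\ref{app:main}. The proof first applies Lemma~\ref{lem:cover} in the true MDP, to find a round $j$ in which both $\Mhat^j$ and the final model have small error under $\rho_j$. Lemma~\ref{lem:sim} carries this fact into $\Mhat^j$. There, Lemma~\ref{lem:cover} and the planner's stopping rule extend it from $\rho_j$ to all policies. Both the true MDP and the final model are therefore close to $\Mhat^j$.

\subsection{Bounds for Restricted Policies and Smooth Rewards}

The next statement is the main result of \citet[Sections~5.3 and~5.4]{bennett2024}. Put $\kappa=m/(m+\alpha)$ and
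\[
\mathcal N(K)=H^{22+16\tau}K^{5+4\tau}d^{7+4\tau}\epsilon^{-10-8\tau}L^{(9+8\tau)\kappa}\log\frac{|\Phi||\Psi|}{\delta}.
\]

\begin{corollary}
\label{cor:bko}
Let Assumptions~\ref{assum:real} and~\ref{assum:smooth} hold. In each case below, FLAMBE with suitable parameters ensures, with probability at least $1-\delta$, that $|V(\pi;R,\Mhat)-V(\pi;R,\Mcal)|\le\epsilon$ for all the indicated $\pi$ and $R$.
\begin{enumerate}
\item[\textup{(a)}] All sparse $R$ and all $\pi$ with action density at most $K$, using $\tilde O(\mathcal N(K))$ trajectories.
\item[\textup{(b)}] All $\pi$ and all sparse $R$ with $\|R_h(s,\cdot)\|_{C^{\alpha_R}}\le L_R$ for all $h,s$, when each map $a\mapsto T_h(\cdot\mid s,a)$ is $\alpha_T$-H\"older in total variation with constant $L_T$. This uses $\tilde O(\mathcal N((HL'/\epsilon)^\sigma))$ trajectories, where $L'=\max\{L_T,L_R\}$ and $\sigma=m/\min\{\alpha_T,\alpha_R\}$.
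\end{enumerate}
\end{corollary}

\subsection{Discussion of Finite Action Spaces}

Smoothness enters the proof only through Lemma~\ref{lem:smooth} and the bound $B$. For finite $\Acal$, we can use $\max_af(a)^2\le|\Acal|\,\EE_{a\sim\unif}f(a)^2$ instead. The same proof then applies with $\Ecal=\TV$, $\tau=0$, $B=1$, and $|\Acal|$ in place of $C_2L^\tau$. It shows that $\tilde O(H^{10}d^3|\Acal|\epsilon^{-4}\log(|\Phi||\Psi|/\delta))$ trajectories suffice for the algorithm above. The corresponding factor in \citet{agarwal2020} is $H^{22}d^7|\Acal|^9\epsilon^{-10}$.

\section{CONCLUSION}

Once the model error is maximized over actions, the guarantee for FLAMBE follows from one coverage lemma, applied to the outer loop and to the planner. This gives a short proof of the continuous-action bounds of \citet{bennett2024}. It also shows that their conditions on policy densities, rewards and true transitions can be dropped. We have not tried to optimize the exponents, and the best possible rate for FLAMBE under Assumption~\ref{assum:smooth} is left open.

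\appendix

\section{PROOFS}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:smooth}}

Let $|f|$ attain its maximum $M\le L$ at $a^*$. We may assume $M>0$. Let $P$ be the Taylor polynomial of $f$ at $a^*$ of degree $k$, with $k$ as in Definition~\ref{def:smooth}. There are constants $c_1,c_2\ge1$, depending only on $m,\alpha,q$, such that
\[
|f(a)-P(a)|\le c_1L\|a-a^*\|_\infty^\alpha,\qquad \max_Q|P|\le c_2\Big(\frac1{|Q|}\int_Q|P|^q\Big)^{1/q}
\]
for all $a\in\Acal$ and all axis-parallel cubes $Q$. The first bound is Taylor's theorem. The second is the equivalence of norms on polynomials of degree at most $k$ on the unit cube, translated and rescaled.

Define $r\in(0,1]$ by $c_1c_2Lr^\alpha=M/2$, and choose a cube $Q\subseteq\Acal$ of side $r$ that contains $a^*$. By the triangle inequality in $L_q(Q)$,
\[
M=|P(a^*)|\le c_2\big(r^{-m/q}\|f\|_{L_q(\Acal)}+c_1Lr^\alpha\big)=c_2r^{-m/q}\|f\|_{L_q(\Acal)}+M/2 .
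\]
Thus $M^qr^m\le(2c_2)^q\int_\Acal|f|^q$. Since $r^m=(M/(2c_1c_2L))^\tau$, the lemma holds with $C_q=(2c_2)^q(2c_1c_2)^\tau$. \qed

\subsection{Proof of Lemma~\ref{lem:sim}}

Let $P_h$ be the trajectory law of $\pi$ when the first $h$ transitions follow $\Mcal'$ and the rest follow $\Mcal''$. Under both $P_h$ and $P_{h+1}$, the prefix $(s_0,a_0,\dots,s_h,a_h)$ is distributed as in $\Mcal'$, and the same kernels are used after $s_{h+1}$. Only the kernel generating $s_{h+1}$ differs, so $\TV(P_h,P_{h+1})\le\EE^\pi_{\Mcal'}g_h(s_h)$. Sum over $h\in[H]$. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}

(a) Put $w=\int\psi_{h-1}g\,d\mu$. Then $\|w\|_2^2\le d$, and $x^\top w=\EE[g(s_h)\mid s_{h-1},a_{h-1}]$ under every policy. By Cauchy--Schwarz,
\[
\big(\EE^\pi g(s_h)\big)^2\le\EE^\pi\big[(x^\top w)^2\big]\le\EE^\pi\big[x^\top\Sigma_k^{-1}x\big]\;w^\top\Sigma_kw .
\]
By Jensen's inequality,
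\[
w^\top\Sigma_kw=\lambda\|w\|_2^2+\sum_i\EE^{\pi_i}\big[(x^\top w)^2\big]\le\lambda d+\sum_i\EE^{\pi_i}\big[g(s_h)^2\big].
\]

(b) Take any $k\ge1$ such indices, and delete all other policies from the sequence. This decreases the matrices being inverted, so each remaining leverage still exceeds $b$. For positive semidefinite $X$ we have $\det(I+X)\ge1+\tr X$. Taking $X=\Sigma_{t-1}^{-1/2}\EE^{\pi_t}[xx^\top]\Sigma_{t-1}^{-1/2}$ gives $\det\Sigma_t/\det\Sigma_{t-1}\ge1+b\ge e^{b/2}$. Since $\tr\Sigma_k\le\lambda d+k$, the AM--GM inequality gives $\det\Sigma_k\le(\lambda+k/d)^d$. Hence, with $y=k/(\lambda d)$,
\[
\frac{bk}{2d}=\frac{b\lambda y}{2}\le\log(1+y).
\]
As $\log(1+y)\le\sqrt y$, we get $y\le4/(b\lambda)^2$. The right side is therefore at most $2\log\frac3{b\lambda}$. \qed

\subsection{Proof of Lemma~\ref{lem:mle}}

Fix $j$, $h$ and a candidate $T'$. Let $D_i$ be the $i$th summand in the lemma with $T'$ in place of $\hat T_h^j$. It is determined before any data are collected with $\rho_i$. Conditionally on the past, a step-$h$ triple $(s,a,s')$ collected with $\rho_i$ satisfies
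\[
\EE\sqrt{\frac{T'(s'\mid s,a)}{T_h(s'\mid s,a)}}=1-\frac{D_i}2\le e^{-D_i/2}.
\]
Let $\Lambda$ be the likelihood ratio of $T'$ to $T_h$ on the step-$h$ triples of the first $j$ rounds. By successive conditioning, $Z=\sqrt\Lambda\,\exp(\frac n2\sum_{i<j}D_i)$ has mean at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $Z\le e^\iota$ for all $j$, $h$ and $T'$ at once. For $T'=\hat T^j_h$, realizability gives $\Lambda\ge1$, and so $\sum_{i<j}D_i\le2\iota/n$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

If $L\le\epsilon/H$, then Lemma~\ref{lem:sim} with $g_h\equiv L$ shows that every model built from candidates is accurate enough, and no data are needed. So assume $L>\epsilon/H$, which gives $B>\epsilon/H$. Set
\begin{gather*}
\beta=\frac{\epsilon^2}{18dH^2},\qquad N=\frac{8d}\beta\log\frac6\beta,\qquad \gamma=\frac{d}{2BH^2N},\qquad \lambda=\frac{\gamma^2}{3d},\\
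J=\Big\lceil4dH\log\frac3\lambda\Big\rceil,\qquad n=\Big\lceil\frac{2C_2\iota}{\lambda d}\Big(\frac{L^2J}{\lambda d}\Big)^{\tau/2}\Big\rceil .
\end{gather*}
Note that $\gamma\le\beta/(\epsilon H)\le\epsilon/(3H)$, and hence $\lambda\le1$.

Fix a run of the algorithm in the event of Lemma~\ref{lem:mle}. Everything that follows is deterministic. A function with subscript $h$ is evaluated at $s_h$ inside expectations.

\paragraph{Step 1: Remove the action.}
Define
\[
e^j_h(s)=\max_{a\in\Acal}\Ecal\big(\hat T^j_h(\cdot\mid s,a),T_h(\cdot\mid s,a)\big)\in[0,B].
\]
This is measurable, because by continuity it is a supremum over rational $a$. Apply Lemma~\ref{lem:smooth} with $q=2$ at each state, and then use $\Ecal\le\Hcal$ and Lemma~\ref{lem:mle}. This gives $\sum_{i<j}\EE_\Mcal^{\rho_i}[(e_h^j)^{2+\tau}]\le2C_2L^\tau\iota/n$. By H\"older's inequality and the choice of $n$, for all $1\le j\le J$ and $h\in[H]$,
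\begin{equation}
\label{eq:past}
\sum_{i=0}^{j-1}\EE_\Mcal^{\rho_i}\big[(e_h^j)^2\big]\le J^{\frac\tau{2+\tau}}\Big(\frac{2C_2L^\tau\iota}n\Big)^{\frac2{2+\tau}}\le\lambda d .
\end{equation}

\paragraph{Step 2: Use coverage in the true MDP.}
Consider the leverages $u(\rho_j\mid\rho_0,\dots,\rho_{j-1})$ in $\Mcal$, with regularizer $\lambda$. By Lemma~\ref{lem:cover}(b), at each of the steps $h=1,\dots,H-1$, at most $4d\log(3/\lambda)$ of them exceed $1$. By the choice of $J$, some $j\in\{1,\dots,J\}$ has leverage at most $1$ at all these steps. Fix this $j$, and put
\[
\Mtil=\Mhat^j,\qquad g_h=\max\{e_h^j,e_h^J\}.
\]
At step $h$ and state $s$, whatever the action, the transition of $\Mtil$ is within $g_h(s)$ of that of $\Mcal$ in total variation, and within $2g_h(s)$ of that of $\Mhat$.

Using \eqref{eq:past} for both $j$ and $J$ gives $\sum_{i<j}\EE^{\rho_i}_\Mcal[g_h^2]\le2\lambda d$. For $h\ge1$, Lemma~\ref{lem:cover}(a) now yields
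\begin{equation}
\label{eq:true}
\EE^{\rho_j}_\Mcal\, g_h\le\sqrt{3\lambda d}=\gamma .
\end{equation}
The law of $s_0$ does not depend on the policy, so the term $i=0$ of the same sum gives \eqref{eq:true} for $h=0$ as well. By Lemma~\ref{lem:sim}, $\TV(\PP^{\rho_j}_\Mcal,\PP^{\rho_j}_{\Mtil})\le H\gamma$. Since $0\le g_h\le B\le1$, it follows that
\begin{equation}
\label{eq:model}
\EE^{\rho_j}_{\Mtil}\big[g_h^2\big]\le B\,\EE^{\rho_j}_{\Mtil}\,g_h\le B(\gamma+H\gamma)\le2BH\gamma .
\end{equation}

\paragraph{Step 3: Use coverage in the fitted model.}
Fix $h\ge1$, and consider the planner in round $j$ at step $h$. Leverages are now taken in $\Mtil$, with regularizer $1$. By Lemma~\ref{lem:cover}(b) with $b=\beta/2$, the planner stops and returns $\pi_1,\dots,\pi_k$ with $k\le N$. Also $k\ge1$, because Lemma~\ref{lem:cover}(a) with $g\equiv1$ shows that its first objective value is at least $1/d>\beta/2$.

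The stopping rule gives $u(\pi\mid\pi_1,\dots,\pi_k)\le\beta$ for every $\pi$. Each $\pi_t$ supplies the first $h$ actions of a component of $\rho_j$ of weight $1/(Hk)$. So Lemma~\ref{lem:cover}(a) and \eqref{eq:model} give, for every $\pi$,
\[
\big(\EE^\pi_{\Mtil}\,g_h\big)^2\le\beta\Big(d+Hk\,\EE^{\rho_j}_{\Mtil}\big[g_h^2\big]\Big)\le\beta\big(d+2BH^2N\gamma\big)=2\beta d=\Big(\frac\epsilon{3H}\Big)^2 .
\]
For $h=0$, \eqref{eq:true} gives $\EE^\pi_{\Mtil}\,g_0\le\gamma\le\epsilon/(3H)$ directly.

\paragraph{Step 4: Compare the models.}
Apply Lemma~\ref{lem:sim} twice, both times with $\Mcal'=\Mtil$. For every $\pi$,
\[
\TV\big(\PP^\pi_\Mcal,\PP^\pi_{\Mhat}\big)\le\TV\big(\PP^\pi_{\Mtil},\PP^\pi_\Mcal\big)+\TV\big(\PP^\pi_{\Mtil},\PP^\pi_{\Mhat}\big)\le3\sum_{h\in[H]}\EE^\pi_{\Mtil}\,g_h\le\epsilon .
\]

It remains to count trajectories. We have $1/\gamma=\tilde O(BdH^4/\epsilon^2)$ and $J=\tilde O(dH)$, so $J/(\lambda d)=\tilde O(B^2d^3H^9/\epsilon^4)$. Since $\lambda d\le\gamma^2\le\min\{1,L^2\}$, rounding up at most doubles $n$. Therefore $nJH\le4C_2\iota HL^\tau(J/(\lambda d))^{1+\tau/2}$, which is \eqref{eq:ours}. \qed

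\subsection{Proof of Corollary~\ref{cor:bko}}

The total of a sparse reward lies in $[0,1]$. Theorem~\ref{thm:main} therefore gives $|V(\pi;R,\Mhat)-V(\pi;R,\Mcal)|\le\epsilon$ for all $\pi$ and all sparse $R$, and we only have to compare sample sizes.

No data are needed if $L\le\epsilon/H$, so assume $HL/\epsilon>1$. Since $(9+8\tau)\kappa=8\tau+\kappa$, the ratio of $\mathcal N(1)$ to the expression in \eqref{eq:ours} is at least
\[
(H/\epsilon)^{6\tau}\,\frac{L^{7\tau+\kappa}}{B^{2+\tau}}\ge(HL/\epsilon)^{6\tau}\ge1 .
\]
Here we used $L^{\tau+\kappa}\ge B^{\tau+\kappa}\ge B^{2+\tau}$. Hence $\tilde O(\mathcal N(K))$ trajectories suffice whenever $K\ge1$.

In case (a), $\Acal$ has volume $1$, so no policy qualifies unless $K\ge1$. In case (b), either $(HL'/\epsilon)^\sigma\ge1$ or $HL_R<\epsilon$. In the latter situation, every reward is at most $L_R$ by Definition~\ref{def:smooth}. All values then lie in $[0,\epsilon]$, and again no data are needed. \qed

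\end{document}
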